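# Lexicographic α-robustness: how large must α be for the 1-median problem?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The set of lexicographic α-robust solutions of a problem is empty when the tolerance α is too small. We determine the tolerance that guarantees a robust solution for the absolute 1-median problem with fixed edge lengths and $q$ scenarios of nonnegative node weights. Suppose that the network is a tree with at most $\ell$ leaves, that $q,\ell\ge2$, and that all scenarios have the same total weight. Then the worst ratio between the smallest feasible tolerance and the minmax cost is exactly
$$\frac{7-\tan^2\frac{\pi}{J+2}}{8},\qquad\text{where } J=\min\Big\{\ell,\Big\lfloor\tfrac{\sqrt{8q+1}-1}{2}\Big\rfloor\Big\}.$$
This ratio is at most $3/4$ on paths and always below $7/8$, whereas on general networks it can approach 1. For arbitrary total weights, we measure the tolerance in units of the largest total weight times the diameter. The best constants are then $\sqrt2-1$ for costs on trees, $1/3$ for regrets on trees, and $1/2$ for both on general networks.

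**Keywords.** Robustness, 1-median location problem, indifference threshold, ordered costs, worst-case analysis.

**Mathematics Subject Classification.** 90B50, 90B80.

## 1. Introduction

When a decision is evaluated under several scenarios, the minmax criterion retains only its worst cost. Kalaï, Aloulou, Vallin and Vanderpooten [6] proposed to retain all the costs, sorted by size. They call a solution *lexicographic α-robust* if, for every $k$, its $k$th largest cost is within α of the smallest value that the $k$th largest cost can take. Such solutions exist only when α reaches a value $\alpha_{\min}$ that depends on the instance. The same authors regard an empty robust set as useful information, and they give algorithms that compute the robust set of the 1-median problem for a given α.

The decision-maker must still choose α, and it is natural to ask which choices are safe. There is an immediate answer: if $M$ is the minmax cost, a minmax solution is $M$-robust. In this paper, we ask how much smaller the tolerance can be while a robust location is still certain to exist.

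For trees whose scenarios have the same total weight, we give the exact answer for every number of scenarios and every bound on the number of leaves (Theorem 4.2). It is the formula stated in the abstract. As a function of $q$, it increases only at the triangular numbers $3,6,10,\dots$ We also find the best constants valid for any number of scenarios. They are listed in Table 1, where $W$ is the largest total weight of a scenario and $D$ is the diameter of the network. On trees, a location meeting each bound in the table is obtained by a simple geometric rule, without computing the optimal ordered costs.

TABLE 1. *Suprema over all instances (Theorems 4.1, 4.2, 5.1 and Property 4.1).*

| Model | Ratio | Trees | General networks |
|---|---|---|---|
| Costs, equal total weights | $\alpha_{\min}/M$ | $7/8$ | $1$ |
| Costs, arbitrary total weights | $\alpha_{\min}/(WD)$ | $\sqrt2-1$ | $1/2$ |
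| Regrets, arbitrary total weights | $\alpha_{\min}/(WD)$ | $1/3$ | $1/2$ |

Section 2 recalls the model and discusses related work. Section 3 defines the threshold and gives a sufficient condition for robustness. Section 4 treats trees and Section 5 general networks. Section 6 lists some open questions. A numerical lemma is proved in the Appendix.

## 2. Literature review

Let $G$ be a connected network with nodes $v_1,\dots,v_n$ and positive edge lengths. A *point* of $G$ is a node or an interior point of an edge, and $d$ is the shortest-path distance. Each scenario $s$ of a set $S$, with $|S|=q$, gives a weight $w_i^s\ge0$ to each node $v_i$. The cost and the regret of a point $x$ under $s$ are
$$C^s(x)=\sum_{i=1}^n w_i^s\,d(x,v_i),\qquad R^s(x)=C^s(x)-\min_{y\in G}C^s(y).$$
We write $W^s=\sum_i w_i^s$ and $W=\max_s W^s$, and $D$ denotes the largest distance between two points of $G$. The case where all $W^s$ are equal models a known total demand whose geographical distribution is uncertain.

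Kouvelis and Yu [9] studied the minmax cost and minmax regret versions of this problem. Ogryczak [11] applied the lexicographic minimax principle to location problems. Lexicographic α-robustness was introduced in [6], where the robust set is computed in $O(nq^3)$ time on a tree, and it was studied in a general setting in [7]. Property 3.2 of [6] expresses $\alpha_{\min}$ as a minmax deviation. We are not aware of any earlier analysis of its worst-case size.

Normalized scenarios can also be viewed as uncertain points. In that setting, Wang and Zhang [12] compute a minmax point of a tree, and Yang and Zhang [13] minimize one prescribed order statistic of the expected distances. These works optimize a single ordered cost.

Simultaneous guarantees have mostly been studied in multiplicative form, for the sorted costs of customers. Kleinberg, Rabani and Tardos [8] and Kumar and Kleinberg [10] consider coordinate-wise and prefix-sum approximations of sorted vectors. The closest work in spirit is that of Han, Jerrett and Anshelevich [4]. For one facility in a metric space, they show that any two objectives of the form "sum of the $k$ largest distances" can be approximated together within the tight factor $1+\sqrt2$. For more objectives, they give bounds that tend to 3. The ordered costs used here are not summed and are generally not convex, even on a tree, and the tolerance is additive.

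We use three classical ideas. The first is the convexity of distances on trees [2]. The second is to look for a compromise on the path between two optimal locations, as Halpern [3] did for the center and the median. The third is the recurrence $a_{j+1}(1-a_j)=\text{constant}$, whose critical value $1/(4\cos^2\frac{\pi}{J+2})$ is familiar from the theory of chain sequences [1,5]. We prove the facts about this recurrence that we need.

## 3. Definition of the existence threshold

### 3.1. Ranks and violations

It is convenient to sort costs in non-decreasing order. For a *rank* $p\in\{1,\dots,q\}$, let $g_p(x)$ be the $p$th smallest of the numbers $C^s(x)$, $s\in S$. This is $\hat C^{q+1-p}(x)$ in the notation of [6]. Put $m_p=\min_{x\in G}g_p(x)$, so that
$$0\le m_1\le\dots\le m_q=M.$$
For each $p$, we fix a minimizer $y_p$ of $g_p$ and a set $S_p$ of $p$ scenarios whose costs at $y_p$ are at most $m_p$.

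**Definition 3.1.** Given $\alpha\ge0$, rank $p$ is *violated* at $x$ if $g_p(x)>m_p+\alpha$. The set $A(\alpha)$ of lexicographic α-robust solutions consists of the points at which no rank is violated. The *existence threshold* is the least α for which $A(\alpha)\neq\varnothing$, that is,
$$\alpha_{\min}=\min_{x\in G}\ \max_{1\le p\le q}\ \{g_p(x)-m_p\}.$$

The regret version is defined by replacing $C^s$ with $R^s$. We work with costs unless regrets are mentioned.

The triangle inequality gives
$$|g_p(x)-g_p(y)|\le W\,d(x,y),\qquad W^s\,d(x,y)\le C^s(x)+C^s(y). \tag{3.1}$$
The first inequality also holds for each $C^s$, for each $R^s$ and for the ordered regrets.

A minmax point shows that $\alpha_{\min}\le M$, so instances with $M=0$ are trivial. For the others, we can rescale weights and lengths so that $W=1$ and either $M=1$ or $D=2$.

We allow several scenarios to have the same weights. The quantities $\alpha_{\min}$ and $M$ are continuous in the weights. Requiring distinct scenarios would therefore leave all our suprema unchanged.

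### 3.2. A sufficient condition for robustness

For $\theta\ge0$, a *θ-mode* is a point $y$ at which the number of scenarios with cost at most θ is as large as possible. Let $Z$ be the set of these scenarios.

**Property 3.1.** *If $C^s(x)\le\alpha$ for all $s\in Z$ and $g_q(x)\le\theta+\alpha$, then $x\in A(\alpha)$. The same holds for regrets.*

*Proof.* For $p\le|Z|$, we have $g_p(x)\le\alpha\le m_p+\alpha$. For $p>|Z|$, the choice of $y$ gives $m_p>\theta$, hence $g_p(x)\le\theta+\alpha<m_p+\alpha$. □

## 4. Existence threshold on a tree

### 4.1. Preliminaries

Let $G$ be a tree. We denote by $[x,y]$ the path from $x$ to $y$, and by $[x,y)$ this path without $y$. Costs and regrets are convex along every path [2]. In particular, their nonempty sublevel sets are subtrees.

**Lemma 4.1.** *Assume $W^s=1$. Suppose that $C^s(y)\le\theta<h$ and $C^s(b)\le h$, and that some $x\in[b,y]$ has $C^s(x)\ge\beta$. Then*
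$$d(b,x)\le(h-\beta)\,\frac{h+\theta}{h-\theta}.$$

*Proof.* Write $d(b,x)=\omega\,d(b,y)$ with $0\le\omega\le1$. Convexity gives $\beta\le h-\omega(h-\theta)$, and (3.1) gives $d(b,y)\le h+\theta$. □

### 4.2. Bounds independent of the number of scenarios

**Theorem 4.1.** *On a tree, the following statements hold.*

*(a) If all scenarios have the same total weight, then $\alpha_{\min}\le\frac78M$.*

*(b) For arbitrary total weights, $\alpha_{\min}\le(\sqrt2-1)WD$.*

*(c) For regrets and arbitrary total weights, $\alpha_{\min}\le\frac13WD$.*

*In each case, for $q\ge2$, a point that is robust for the stated tolerance can be found in $O(nq\log q)$ time.*

*Proof.* In each case we choose a point $c$ and a θ-mode $y$, taking $y=c$ if $Z$ is empty. We then apply Property 3.1 to a point $x\in[c,y]$.

(a) Take $W=M=1$. Let $c$ be a minmax point, let $\theta=1/2$, and let $x$ be one quarter of the way from $c$ to $y$. For $s\in Z$, convexity gives $C^s(x)\le\frac34+\frac18=\frac78$. By (3.1), $d(c,y)\le\frac32$, so $g_q(x)\le1+\frac38=\theta+\frac78$.

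(b) Take $W=1$ and $D=2$, and let $c$ be the midpoint of a longest path. Every point is within distance 1 of $c$, so $g_q(c)\le1$. Let $\theta=2-\sqrt2$ and $d(c,x)=(\sqrt2-1)\,d(c,y)$. For $s\in Z$, we get $C^s(x)\le1-(\sqrt2-1)^2=2\sqrt2-2$. Moreover, $g_q(x)\le\sqrt2=\theta+(2\sqrt2-2)$.

(c) Normalize and choose $c$ as in (b). Let $\theta=2/3$ and $d(c,x)=\min\{\frac13,d(c,y)\}$. Then $g_q(x)\le\frac43=\theta+\frac23$. For $s\in Z$, consider the subtree $\{R^s\le\frac23\}$. It contains $y$, as well as all points within distance $\frac23$ of a median for $s$. Its point nearest to $c$ thus lies on $[c,y]$, at distance at most $\frac13$ from $c$. Hence $x$ belongs to this subtree.

The costs and regrets of all nodes can be computed in $O(nq)$ time, and they are affine on each edge. A minmax point is found by minimizing an upper envelope of $q$ lines on each edge. A θ-mode is found by sorting the ends of at most $q$ intervals on each edge. Both steps take $O(q\log q)$ time per edge, and a longest path is found in $O(n)$ time. □

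The sharpness of (a) will follow from Theorem 4.2.

**Property 4.1.** *The constants in (b) and (c) are best possible, even for scenarios of equal total weight.*

*Proof.* (b) Let $N\ge2$ and $\theta_j=(j-1)/N$. Consider a star with unit edges numbered $0,\dots,N$. For $1\le j\le N$, take $j$ scenarios that put weight $1-\theta_j/2$ on leaf $j$ and $\theta_j/2$ on leaf 0. Then $W=1$, $D=2$, and $m_j\le\theta_j$ for $1\le j\le N+1$.

On edge 0 every cost is at least 1, whereas $m_1=0$. On edge $j\ge1$, at distance $t$ from the center, the $j$ scenarios of that edge cost $1-t(1-\theta_j)$ and all others cost $1+t$. Ranks 1 and $j+1$ show that the largest deviation $g_p-m_p$ is at least
$$\max\{1-t(1-\theta_j),\ 1+t-\theta_j\}-\frac1N\ \ge\ 1-\frac{\theta_j(1-\theta_j)}{2-\theta_j}-\frac1N\ \ge\ 2\sqrt2-2-\frac1N.$$
The first inequality averages the two terms with weights proportional to $1$ and $1-\theta_j$. The second follows from $\theta(1-\theta)/(2-\theta)=3-(2-\theta)-2/(2-\theta)\le3-2\sqrt2$.

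(c) Take the single edge $[-1,1]$ and five scenarios. One has weights $(1,0)$ at its ends, two have $(\frac34,\frac14)$, and two have $(0,1)$. Their regrets are $1+x$, $(1+x)/2$ and $1-x$, respectively. The point $-1$ gives $m_3=0$, and the point $\frac13$ gives $m_4\le\frac23$.

If $x\le-\frac13$, then $g_4(x)\ge\frac43$. If $x\ge-\frac13$, at most two regrets are below $\frac23$, so $g_3(x)\ge\frac23$. Hence $\alpha_{\min}\ge\frac23=WD/3$. □

### 4.3. Determination of the exact threshold

#### 4.3.1. *Principle and notations*

Throughout Section 4.3, all scenarios have total weight 1, and $M=1$. For an integer $J\ge1$, put
$$\varphi=\frac{\pi}{J+2},\qquad\gamma=\frac1{8\cos^2\varphi},\qquad\rho_J=1-\gamma=\frac{7-\tan^2\varphi}{8}.$$
Define
$$a_j=\frac{\sin((j-1)\varphi)}{2\cos\varphi\,\sin(j\varphi)},\qquad1\le j\le J+1.$$
Since $1-a_j=\sin((j+1)\varphi)/(2\cos\varphi\sin(j\varphi))$, we have
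$$a_1=0,\qquad a_{J+1}=1,\qquad a_{j+1}(1-a_j)=2\gamma,\qquad a_{J+2-j}=1-a_j. \tag{4.1}$$
The sequence is increasing, and $a_J=1-2\gamma$. For $J\ge2$, we have $\gamma\le\frac14$.

To prove the upper bound, we assume that no point is $\rho_J$-robust. We leave a minmax point toward the minimizer of some rank, and we stop when this rank and all smaller ones are satisfied. A larger rank is then violated, and we start again with it. The successive attempts lead toward different leaves and use disjoint sets of at least $1,2,3,\dots$ scenarios. If there is no room for $J+1$ attempts, the optimal values of the ranks encountered must rise from nearly 0 to nearly 1 in $J$ steps. We show that they cannot rise so quickly.

For $0\le\lambda<\gamma$ and $0\le u<1-\lambda$, let
$$F_\lambda(u)=\gamma+(\gamma-\lambda)\frac{1-\lambda+u}{1-\lambda-u}=\lambda+\frac{2(\gamma-\lambda)(1-\lambda)}{1-\lambda-u}.$$
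We write $F(u)=F_0(u)=2\gamma/(1-u)$. The following lemma is proved in the Appendix.

**Lemma 4.2.** *Let $J\ge2$ and $0\le\lambda<\gamma$. Let $u_1,\dots,u_K\in[0,1]$ satisfy $u_1\le\lambda$ and $u_{j+1}(1-u_j)\le2\gamma$ for $j<K$.*

*(i) For $j\le\min\{K,J\}$, we have $u_j\le1-2\gamma+\lambda$.*

*(ii) If $K=J+1$ and $u_{J+1}\ge1-\lambda$, then*
$$u_{j+1}\ge F_\lambda(u_j)\quad(1\le j\le J),\qquad u_{j+1}\ge F(u_j)-2\lambda\quad(1\le j<J).$$

In Sections 4.3.2–4.3.4, we take $J\ge2$ and $\alpha=\rho_J=1-\gamma$. We suppose that $A(\alpha)=\varnothing$ and that at least one of the following conditions holds:

- **(Q)** $q<(J+1)(J+2)/2$;
- **(L)** the tree has at most $J$ leaves.

Our aim is a contradiction.

Root the tree at a minmax point $c$. Two points are *comparable* if one lies on the path from $c$ to the other. The *fork* of $x$ and $y$ is the last common point of $[c,x]$ and $[c,y]$; it lies on $[x,y]$.

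Call rank $p$ *low* if $m_p<\gamma$. A rank that is not low can be violated at $x$ only if $g_p(x)>1$. Since $c$ is not robust, low ranks exist. Let $r$ be the largest one. Finally, convexity of the costs of the scenarios in $S_p$ gives
$$g_p\le1\quad\text{on }[c,y_p]. \tag{4.2}$$

#### 4.3.2. *Construction of the test points*

Start with $p_1=r$. Given $p_j\ge r$, write
$$\theta_j=m_{p_j},\qquad\bar y_j=y_{p_j},\qquad\bar S_j=S_{p_j}.$$
If $\theta_j\le\alpha$, we perform step $j$ as follows.

No rank up to $p_j$ is violated at $\bar y_j$. Let $x_j$ be the first point of $[c,\bar y_j]$ with this property, and let $t_j=d(c,x_j)$. We have $x_j\ne c$, because a low rank is violated at $c$.

Since there are finitely many ranks, some rank $e_j\le p_j$ is violated at points of $[c,x_j)$ arbitrarily close to $x_j$. By (4.2), it is low, so $e_j\le r$. Put
$$\beta_j=m_{e_j}+\alpha,\qquad L_j=\{s\in\bar S_j:\ C^s>\beta_j\text{ throughout }[c,x_j)\}.$$

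As $x_j\notin A(\alpha)$, some rank is violated at $x_j$. Choose one and call it $p_{j+1}$. Then $p_{j+1}>p_j$, so $\theta_{j+1}\ge\theta_j$ and $\theta_{j+1}\ge\gamma$.

**Lemma 4.3.** *Whenever step $j$ is performed,*
$$|L_j|\ge j+r-e_j\ge j, \tag{4.3}$$
$$t_j\le(\gamma-m_{e_j})\frac{1+\theta_j}{1-\theta_j}, \tag{4.4}$$
$$\theta_{j+1}<\gamma+t_j\le F(\theta_j). \tag{4.5}$$
*Steps $1,\dots,J$ can all be performed.*

*Proof.* A scenario of $\bar S_j\setminus L_j$ costs at most $\beta_j$ at some point of $[c,x_j)$ and also at $\bar y_j$. By convexity, all these scenarios cost at most $\beta_j$ on a final portion of $[c,x_j)$. Rank $e_j$ is violated somewhere on that portion, so there are at most $e_j-1$ of them. Since $p_j\ge r+j-1$, we obtain (4.3).

For $s\in L_j$, continuity gives $C^s(x_j)\ge\beta_j$. Lemma 4.1, with $b=c$ and $h=1$, yields (4.4).

Next, $\theta_{j+1}+\alpha<g_{p_{j+1}}(x_j)\le1+t_j$. Together with (4.4), this gives (4.5).

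Finally, apply Lemma 4.2(i) inductively with $\lambda=\theta_1<\gamma$. It gives $\theta_j\le1-2\gamma+\theta_1<\alpha$ for all $j\le J$. □

**Lemma 4.4.** *Let $1\le j<k\le J+1$.*

*(i) We have $x_j\notin[c,\bar y_k]$. If step $k$ is performed, then $x_j$ and $x_k$ are incomparable.*

*(ii) If $L_j\cap\bar S_k\ne\varnothing$, then $\theta_k>\alpha$ and $\theta_{j+1}<F_{1-\theta_k}(\theta_j)$.*

*Proof.* (i) If $x_j\in[c,\bar y_k]$, then (4.2) gives $g_{p_{j+1}}(x_j)\le g_{p_k}(x_j)\le1$. This is impossible, since $p_{j+1}$ is violated at $x_j$ and is not low. In particular, $x_j\notin[c,x_k]$ when $x_k$ is defined. Nor can $x_k$ lie on $[c,x_j)$, because no rank up to $p_j$ is violated at $x_k$.

(ii) Let $b$ be the fork of $\bar y_j$ and $\bar y_k$. By (i), $b\in[c,x_j)$. For $s\in L_j\cap\bar S_k$, the definition of $L_j$ and convexity on $[\bar y_j,\bar y_k]$ give
$$\alpha\le\beta_j<C^s(b)\le\theta_k.$$
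Lemma 4.1, with $h=\theta_k$ and $\beta=\alpha$, then gives
$$d(b,x_j)\le(\theta_k-\alpha)\frac{\theta_k+\theta_j}{\theta_k-\theta_j}=F_{1-\theta_k}(\theta_j)-\gamma.$$
On the other hand, by (3.1) and (4.2),
$$\theta_{j+1}+\alpha<g_{p_k}(x_j)\le g_{p_k}(b)+d(b,x_j)\le1+d(b,x_j).$$
The two inequalities prove the claim. □

By Lemma 4.4, the sets $L_j$ are pairwise disjoint and the points $x_j$ are pairwise incomparable. If step $J+1$ could be performed, there would be at least $1+\dots+(J+1)$ scenarios and at least $J+1$ leaves. This contradicts both (Q) and (L). Therefore
$$\theta_{J+1}>\alpha. \tag{4.6}$$

Under (L), each of $x_1,\dots,x_J$ lies on the path from $c$ to a different leaf, and these paths cover the tree. Hence, under (L),
$$\text{every point is comparable with one of }x_1,\dots,x_J. \tag{4.7}$$

#### 4.3.3. *Analysis of the first step*

The value $\theta_1$ may be positive, which gives the sequence $(\theta_j)$ an initial advantage over $(a_j)$. The next lemma will show that this advantage is offset by a shorter step. Let
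$$e=\max_{1\le j\le J}e_j,\qquad\mu=m_e<\gamma.$$

**Lemma 4.5.** *We have $t_1\le(\gamma-m_{e_1})\dfrac{1+\mu}{1-\mu}$.*

*Proof.* We first show that, if $e\le f\le r$ and $x_i\in[c,y_f]$ for some $i\le J$, then
$$t_i\le(\gamma-m_{e_i})\frac{1+m_f}{1-m_f},\qquad i=1,\qquad\theta_J\le1-2\gamma+m_f. \tag{4.8}$$

By continuity, $g_f(x_i)\ge g_{e_i}(x_i)\ge\beta_i$. Some scenario of $S_f$ thus costs at least $\beta_i$ at $x_i$, and Lemma 4.1 gives the first assertion. It follows from (4.5) that $\theta_{i+1}<F(m_f)$. So Lemma 4.2(i) applies, with $\lambda=m_f$, to the sequence
$$m_f,\ \theta_{i+1},\ \dots,\ \theta_{J+1}.$$
If $i\ge2$, this sequence has at most $J$ terms, and we get $\theta_{J+1}<\alpha$, contrary to (4.6). Thus $i=1$. The $J$th term is then $\theta_J$, which proves (4.8).

We now prove that $x_1\in[c,y_f]$ for $f=r,r-1,\dots,e$. The lemma is the first assertion of (4.8) for $f=e$.

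The case $f=r$ holds by construction. Let $e\le f<r$ and assume the statement for $f+1$. By (4.8), it suffices to find some $i\le J$ with $x_i\in[c,y_f]$.

*Under (Q).* Since $e<r$, inequality (4.3) gives $|L_j|\ge j+1$ for all $j\le J$. The sets $L_j$ together contain at least $(J+1)(J+2)/2-1\ge q$ scenarios, so they cover $S$. Choose $s\in S_f$ and $i$ with $s\in L_i$. The cost $C^s$ is at most α on $[y_f,\bar y_i]$ and exceeds α on $[c,x_i)$. The fork of $y_f$ and $\bar y_i$ is therefore not in $[c,x_i)$, which means that $x_i\in[c,y_f]$.

*Under (L).* By (4.7), it suffices to exclude the case $y_f\in[c,x_i)$. Suppose that it occurs, and put $\nu=m_{f+1}<\gamma$. The induction hypothesis and (4.8) give $\theta_i\le\theta_J\le1-2\gamma+\nu$.

At some points of $[y_f,x_i)$ we have $g_f\ge g_{e_i}>\alpha$. By (3.1), their distance from $y_f$ exceeds $\alpha-m_f\ge\alpha-\nu$. Hence there is $z\in[y_f,x_i)$ with $d(y_f,z)=\alpha-\nu$.

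Since $g_f(z)\le\alpha$, no rank up to $f$ is violated at $z$. By the choice of $x_i$, some rank between $f+1$ and $p_i$ is violated there. A scenario of $\bar S_i$ therefore costs more than $\alpha+\nu$ at $z$, and Lemma 4.1 gives
$$d(c,z)<(\gamma-\nu)\frac{1+\theta_i}{1-\theta_i}\le(\gamma-\nu)\frac{2\alpha+\nu}{2\gamma-\nu}\le\alpha-\nu.$$
The last inequality holds because
$$(\alpha-\nu)(2\gamma-\nu)-(\gamma-\nu)(2\alpha+\nu)=\nu(\alpha-3\gamma+2\nu)\ge0.$$
But $d(c,z)\ge d(y_f,z)=\alpha-\nu$, a contradiction. □

#### 4.3.4. *Analysis of the last step*

**Lemma 4.6.** *If $J\ge2$ and (Q) or (L) holds, then $A(\rho_J)\ne\varnothing$.*

*Proof.* Continue to suppose the contrary. Define
$$u_1=\mu,\qquad u_j=\theta_j\ \ (2\le j\le J),\qquad u_{J+1}=1-\varepsilon.$$
The number $\varepsilon\in[0,\gamma)$ will be chosen below so that
$$u_{J+1}<\gamma+t_J. \tag{4.9}$$
Lemmas 4.3 and 4.5 then give, for $1\le j\le J$,
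$$u_{j+1}<\gamma+t_j\le\gamma+(\gamma-m_{e_j})\frac{1+u_j}{1-u_j}\le F(u_j). \tag{4.10}$$
Lemma 4.2(ii) therefore applies with $\lambda=\max\{\mu,\varepsilon\}$.

For an index $k$ with $e_k=e$, (4.10) yields
$$u_{k+1}<\gamma+(\gamma-\mu)\frac{1+u_k}{1-u_k}\le F_\mu(u_k).$$
This contradicts Lemma 4.2(ii) if $\lambda=\mu$. It remains to choose ε satisfying (4.9), and to obtain a contradiction when $\lambda=\varepsilon>\mu$.

*Under (Q).* Take $\varepsilon=1-\theta_{J+1}$. It belongs to $[0,\gamma)$ by (4.6), and (4.9) follows from (4.5). Recall that $|\bar S_{J+1}|\ge r+J$. We claim that $\bar S_{J+1}$ meets some $L_i$ with $u_i=\theta_i$.

- If $r=1$, then $u_1=\theta_1$, and the claim follows from $1+\dots+J+(J+1)>q$.
- If $r\ge2$, then $2+\dots+J+(J+2)>q$, so $\bar S_{J+1}$ meets some $L_i$ with $i\ge2$.

Lemma 4.4(ii) now gives $u_{i+1}<F_\varepsilon(u_i)$. This contradicts Lemma 4.2(ii) when $\lambda=\varepsilon$.

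*Under (L).* Write $y=\bar y_{J+1}$. By (4.7) and Lemma 4.4(i), we have $y\in[c,x_i)$ for some $i\le J$. Since $p_{J+1}$ is violated at $x_J$, we also have $d(x_J,y)>\alpha$.

If $i=J$, then $t_J>\alpha$. We can take $\varepsilon=0$ in (4.9), and then $\lambda=\mu$.

If $i<J$, take $\varepsilon=\min\{1-\theta_{J+1},\,d(c,y)\}<\gamma$. Condition (4.9) follows from (4.5) if the first term is the minimum. Otherwise, it follows from $\alpha<d(x_J,y)\le t_J+\varepsilon$. Moreover,
$$\theta_{i+1}+\alpha<g_{p_{J+1}}(x_i)\le\theta_{J+1}+t_i-d(c,y)\le1+t_i-2\varepsilon.$$
With (4.10), this gives $u_{i+1}<F(u_i)-2\varepsilon$. This contradicts Lemma 4.2(ii) when $\lambda=\varepsilon$. □

#### 4.3.5. *Extremal instances*

**Lemma 4.7.** *Let $J\ge2$ and $q\ge J(J+1)/2$. There is a star with $J$ leaves and $q$ scenarios of total weight 1 for which $M=1$ and $\alpha_{\min}\ge\rho_J$.*

*Proof.* Give edge $j$ the length $1+a_j$, for $1\le j\le J$. A scenario of *type* $j$ puts weight $1/(1+a_j)$ on leaf $j$ and the remaining weight on the center. Take $j$ scenarios of type $j$ for each $j<J$. Let all the others, of which there are at least $J$, have type $J$.

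On edge $j$, at distance $t$ from the center, scenarios of type $j$ cost
$$1-t\,\frac{1-a_j}{1+a_j},$$
and the others cost $1+t$. Thus $M=1$. Evaluating at the leaves gives $m_j\le a_j$ for $j\le J$, and in particular $m_1=0$.

If $t\le\gamma(1+a_j)/(1-a_j)$, then $g_1-m_1\ge1-\gamma$ at this point. Otherwise, (4.1) gives $t>a_{j+1}-\gamma$. Take $p=j+1$ if $j<J$, and $p=q$ if $j=J$. In both cases $g_p=1+t$ and $m_p\le a_{j+1}$, so $g_p-m_p>1-\gamma$. □

#### 4.3.6. *Value of the threshold*

**Theorem 4.2.** *Let $q,\ell\ge2$ and $J=\min\{\ell,\lfloor(\sqrt{8q+1}-1)/2\rfloor\}$. On every tree with at most $\ell$ leaves and $q$ scenarios of equal total weight,*
$$\alpha_{\min}\le\frac{7-\tan^2\frac{\pi}{J+2}}{8}\,M.$$
*For every $q$ and $\ell$, equality holds for some such instance with $M>0$.*

*Proof.* If $q\ge3$, then $J\ge2$, $q\ge J(J+1)/2$, and (Q) or (L) holds. The result follows from Lemmas 4.6 and 4.7.

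If $q=2$, then $J=1$ and $\rho_1=\frac12$. Take $W=M=1$, let $c$ be a minmax point, and choose $x\in[c,y_1]$ with $d(c,x)=\frac{1-m_1}2\,d(c,y_1)$. Convexity gives $g_1(x)-m_1\le(1-m_1^2)/2$. By (3.1), $d(c,y_1)\le1+m_1$, so $g_2(x)-m_2\le(1-m_1^2)/2$ as well.

For equality, take an edge of length 2 and one scenario concentrated at each end. At distance $t$ from the midpoint, the two deviations are $1-t$ and $t$. □

On paths, the worst ratio is therefore $3/4$ for every $q\ge3$. With no restriction on the number of leaves, it is
$$\frac78-\frac{\pi^2}{16q}+O(q^{-3/2}).$$
Its first values are given in Table 2.

TABLE 2. *Worst ratio on trees, for equal total weights.*

| $q$ | 2 | 3–5 | 6–9 | 10–14 | 15–20 | 21–27 |
|---|---|---|---|---|---|---|
| $\max\alpha_{\min}/M$ | $1/2$ | $3/4$ | $0.8090$ | $5/6$ | $0.8460$ | $0.8536$ |

### 4.4. Examples

For $q=3$, the instance of Lemma 4.7 is a path with nodes at $-1$, $0$ and $\frac32$. One scenario has weights $(1,0,0)$ and two have weights $(0,\frac13,\frac23)$. We have $(m_1,m_2,m_3)=(0,\frac12,1)$ and $A(\frac34)=\{-\frac14,\frac34\}$. The minmax point $0$ requires the full tolerance $M=1$. The rule of Theorem 4.1(a) moves from $0$ toward the mode $\frac32$ and returns the point $\frac38$, whose deviations are $(\frac78,\frac38,\frac38)$.

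Equal total weights are needed in Theorem 4.2. Consider nodes at $-1$, $0$ and $2/N$, with the two scenarios $(1,0,0)$ and $(0,N/2,N/2)$. Here $M=1$ and $m_1=0$. At the point $-t$ the deviations are $1-t$ and $Nt$, and to the right of $0$ we have $g_1=1$. Hence $\alpha_{\min}/M=N/(N+1)$.

The theorem also has no analogue in terms of the minmax regret. Consider nodes at $-1$, $0$ and $1$, with the scenario $(\frac{1+\eta}2,\frac{1-\eta}2,0)$ and its mirror image, where $0<\eta<1$. At distance $t$ from $0$, the regrets are $\eta(1-t)$ and $\eta+t$. The minmax regret is η, while $\alpha_{\min}=\eta/(1+\eta)$. Their ratio tends to 1 as $\eta\to0$.

## 5. Existence threshold on general networks

On networks with cycles, costs need not be convex along shortest paths, and the bounds obtained for trees fail.

**Theorem 5.1.** *On every network, for costs and for regrets,*
$$\alpha_{\min}\le M\qquad\text{and}\qquad\alpha_{\min}\le\tfrac12WD.$$
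*Both constants are best possible, even if each scenario consists of a unit weight at a single node.*

*Proof.* The first bound was noted in Section 3.1. All costs and regrets lie in $[0,WD]$. Property 3.1, with $\theta=\alpha=WD/2$, thus shows that a θ-mode is itself robust.

For sharpness, let $N\ge2$ and $\theta_j=(j-1)/N$. For $1\le j\le N$, let $T_j$ consist of $j+1$ paths issuing from a common node, each made of $j-1$ edges of length $1/N$. Take one scenario with unit weight at the far end of each path. In particular, $T_1$ is a single node carrying two scenarios. Join every node of every $T_j$ to a new node $c$ by an edge of length 1.

Costs and regrets coincide in this instance. We have $W=1$, $M\le1$ and $D\le2+1/N$. Moreover, $m_{j+1}\le\theta_j$ for $1\le j\le N+1$, and $m_2=0$.

Let $x$ lie in $T_j$ or on an edge joining $T_j$ to $c$, and put $t=d(c,x)$. Every scenario outside $T_j$ costs $1+t$ at $x$. If $t\ge\theta_j$, it follows that
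$$g_{j+2}(x)-m_{j+2}\ge1+t-\theta_{j+1}\ge1-\frac1N.$$

If $t<\theta_j$, then $x$ lies on an edge $(c,v)$ with $v\in T_j$. Within $T_j$, at most one of the $j+1$ weighted ends is at distance less than $\theta_j$ from $v$. A route from $x$ to any other end has length at least 1 if it passes through $c$, and at least $1-t+\theta_j>1$ otherwise. Hence $g_2(x)-m_2\ge1$.

Thus $\alpha_{\min}\ge1-1/N$, and we let $N$ tend to infinity. □

## 6. Conclusions and perspectives

We have determined which tolerances guarantee a lexicographic α-robust 1-median. On a tree with a fixed total demand, the answer is an explicit fraction of the minmax cost, which depends only on the numbers of scenarios and leaves. A tolerance of $\frac78M$ is always sufficient there. It is met by moving one quarter of the way from a minmax point toward a point where the largest number of scenarios cost at most $M/2$.

These bounds also help to interpret an empty robust set. Below the worst-case threshold, emptiness reflects a conflict between the ordered costs of the particular instance. At or above the threshold, it cannot occur.

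Several questions remain. For regrets, for unequal total weights and for general networks, we have found the best uniform constants but not their exact dependence on $q$. It would also be interesting to determine the threshold for the two variants suggested in [6], in which only the $k$ largest costs are considered or each rank has its own tolerance.

## Appendix

*Proof of Lemma 4.2.* Put $\kappa=1/(2\cos\varphi)$, so that $\kappa^2=2\gamma$, and define
$$\sigma_j=\frac{\sin(j\varphi)}{\sin\varphi},\qquad\zeta_j=\sigma_j-\frac\lambda\kappa\,\sigma_{j-1}.$$
Both sequences satisfy the recurrence $\xi_{j+1}+\xi_{j-1}=\xi_j/\kappa$. For $1\le j\le J+1$, we have $a_j=\kappa\sigma_{j-1}/\sigma_j$, and hence
$$\zeta_j=\sigma_j\Big(1-\frac{\lambda a_j}{2\gamma}\Big)>0.$$

Let $U_j=\kappa\zeta_{j-1}/\zeta_j$. Then $U_1=\lambda$. For $j\le J$, we have $1-U_j=\kappa\zeta_{j+1}/\zeta_j>0$, so $U_{j+1}=F(U_j)$. The identity $\sigma_{j-1}^2-\sigma_{j-2}\sigma_j=1$ gives
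$$\delta_j:=U_j-a_j=\frac{\lambda}{\sigma_j^2\,\big(1-\lambda a_j/(2\gamma)\big)}.$$
For $2\le j\le J$, we have $\sigma_j\ge\sigma_J=1/\kappa$ and $a_j\le a_J=1-2\gamma$. Therefore
$$0\le\delta_j\le\delta_J=\frac{4\gamma^2\lambda}{2\gamma-\lambda(1-2\gamma)}\le\frac{4\gamma}{1+2\gamma}\,\lambda\le\frac23\lambda\qquad(2\le j\le J). \tag{A.1}$$

(i) Since $F$ is increasing, induction gives $u_j\le U_j$ for $j\le\min\{K,J\}$. By (A.1) and $\delta_1=\lambda$, we have $U_j\le a_j+\lambda\le1-2\gamma+\lambda$.

(ii) The reversed sequence $1-u_{J+1},\dots,1-u_1$ satisfies the same hypotheses. For $1\le j\le J$ and $j'=J+1-j$, we thus have
$$u_j\le U_j,\qquad u_{j+1}\ge1-U_{j'}.$$
If $j<J$, then $F(u_j)\le U_{j+1}\le a_{j+1}+\lambda$. Also, $u_{j+1}\ge1-a_{j'}-\lambda=a_{j+1}-\lambda$. This proves the second inequality of (ii).

The first inequality is equivalent to
$$(u_{j+1}-\lambda)(1-\lambda-u_j)\ge2(\gamma-\lambda)(1-\lambda).$$
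It suffices to prove
$$(1-\lambda-U_j)(1-\lambda-U_{j'})\ge2(\gamma-\lambda)(1-\lambda), \tag{A.2}$$
since both factors on the left of (A.2) are at least $2(\gamma-\lambda)>0$.

Suppose first that $\{j,j'\}=\{1,J\}$. The left side of (A.2) is $(1-2\lambda)(2\gamma-\lambda-\delta_J)$, and the difference between the two sides is
$$\lambda(1-2\gamma)-(1-2\lambda)\delta_J.$$
By the expression for $\delta_J$, this is nonnegative provided that
$$(1-2\gamma)\big(2\gamma-\lambda(1-2\gamma)\big)\ge4\gamma^2(1-2\lambda).$$
Both sides are affine in λ. At $\lambda=0$ the inequality reduces to $\gamma\le\frac14$, and at $\lambda=\gamma$ it reduces to $\gamma\le\frac12$. It therefore holds on $[0,\gamma]$.

Suppose now that $2\le j,j'\le J-1$. Put $b=1-a_j$ and $b'=1-a_{j'}=a_{j+1}$. Then $b,b'\in[2\gamma,1]$ and $bb'=2\gamma$, so $b+b'\le1+2\gamma$. By (A.1), the left side of (A.2) is at least
$$\Big(b-\frac53\lambda\Big)\Big(b'-\frac53\lambda\Big)\ge2\gamma-\frac53(1+2\gamma)\lambda+2\lambda^2\ge2\gamma-(2+2\gamma)\lambda+2\lambda^2,$$
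where the last step uses $\gamma\le\frac14$. The final expression equals $2(\gamma-\lambda)(1-\lambda)$. □
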